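# Boosting, the γ-VC Dimension and Random Tripwires

Claude

*Autonomous unpublished manuscript*

**Abstract.** A *voting classifier* predicts by a single majority vote among the hypotheses returned by a weak learner. For a $\gamma$-weak learner over a class of VC-dimension $d$, the best published error bound for such a classifier has order $d\ln(\gamma^2n/d)/(\gamma^2n)$. We give a boosting algorithm that removes the logarithm and replaces $d/\gamma^2$ by a class-dependent quantity that can be polynomially smaller. If the $\theta$-VC dimension of the class grows as $\theta^{-p}$ with $1<p\le2$, the error is $O((\gamma^{-p}+\ln(1/\delta))/n)$, which is optimal for that class among all learners. The algorithm reaches error $\varepsilon$ with an unweighted vote of $O(\gamma^{-2}\ln(1/\varepsilon))$ hypotheses, which is optimal in the worst case, and it makes one weak-learner call per hypothesis. It hides each training example from the weak learner until the example's margin has fallen behind by a random amount.

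## 1 Introduction

Boosting builds an accurate classifier from many inaccurate ones. Given examples $S=((x_1,y_1),\dots,(x_n,y_n))$ from $\mathcal X\times\{-1,1\}$, an algorithm such as AdaBoost (Freund and Schapire, 1997) repeatedly reweights $S$ and asks a base learner for a hypothesis $h_k$. It outputs a *voting classifier* $\operatorname{sign}(f)$, where $f$ is a weighted average of the $h_k$. We study how many examples and how many voters a classifier of this form needs.

**Weak-to-Strong Learning.** A $\gamma$-*weak learner* $\mathcal W$ receives some training examples and a distribution over them. It returns a hypothesis from a class $\mathcal H\subseteq\{-1,1\}^{\mathcal X}$ with error at most $1/2-\gamma$ under that distribution. Let $d\ge1$ be the VC-dimension of $\mathcal H$. We take $\mathcal H$ to be closed under negation, which changes $d$ by at most a constant factor. The goal is to make $R_{\mathcal D}(g)=\Pr_{(x,y)\sim\mathcal D}[g(x)\ne y]$ small with probability $1-\delta$ over $S\sim\mathcal D^n$.

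Larsen and Ritzert (2022) achieved error

$$O\left(\frac{d}{\gamma^2n}+\frac{\ln(1/\delta)}{n}\right)\tag{1}$$

with a majority of majorities, and proved it optimal when $d=\Omega(\ln(1/\gamma))$. For voting classifiers, da Cunha, Larsen and Ritzert (2025) obtained

$$O\left(\min\left\{\frac{(d+\ln(1/\gamma))\ln(n/\delta)}{\gamma^4n},\ \frac{d\ln(n/d)\ln n}{\gamma^2n}+\frac{\ln(1/\delta)}{n}\right\}\right)\tag{2}$$

using $O(\gamma^{-2}\ln(n/\delta))$ calls, and asked whether (1) is attainable. Following Høgsgaard and Larsen (2025), Høgsgaard (2026) improved on (2) by showing that AdaBoost has error

$$O\left(\frac{d\ln(e+\gamma^2n/d)}{\gamma^2n}+\frac{\ln(1/\delta)}{n}\right).\tag{3}$$

For a particular class, even (1) can be far from optimal. Let $\mathcal K$ be the convex hull of $\mathcal H$. The $\theta$-*VC dimension* $d_\theta$ (Alon, Gonen, Hazan and Moran, 2023) is the largest size of a set $P\subseteq\mathcal X$ such that every $\sigma\in\{-1,1\}^P$ admits an $f\in\mathcal K$ with $\sigma(x)f(x)\ge\theta$ on $P$.

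Da Cunha, Larsen and Zou (2026) showed that $d_\theta=O(d/\theta^2)$, and that every weak-to-strong learner needs $\Omega((d_{2\gamma}+\ln(1/\delta))/\varepsilon)$ examples for error $\varepsilon$. They also showed that bagged AdaBoost has error $O((d_{c\gamma}+\ln(1/\delta))/n)$ for a constant $c>0$. That algorithm again outputs a majority of majorities, and it makes $O(\gamma^{-2}\ln n\ln(n/\delta))$ calls.

**Contribution I: A Voting Classifier that Adapts to the Class.** For $1<p\le2$, define

$$\Gamma_p=\sup_{t>0}\ d_{t\gamma}\cdot\min\{t^p,t^2\}.$$

Every class satisfies $1\le d_\gamma\le\Gamma_p=O(d/\gamma^2)$. If $d_\theta\le A\theta^{-p}$ for all $\theta$, then $\Gamma_p\le A\gamma^{-p}$.

**Theorem 1.1.** *There is a universal constant $C$ with the following property. Let $\gamma,\varepsilon,\delta\in(0,1/2]$, let $p\in(1,2]$, and put $C_p=(2/(p-1))^C$. For any distribution $\mathcal D$ and any $\gamma$-weak learner, Algorithm 1 makes at most $C\gamma^{-2}\ln(1/\varepsilon)$ calls. With probability at least $1-\delta$ over $S\sim\mathcal D^n$ and its own randomness, its output $f$ satisfies*

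$$R_{\mathcal D}(\operatorname{sign}f)\le\Pr_{(x,y)\sim\mathcal D}[yf(x)\le\gamma]\le C_p\left(\varepsilon+\frac{\Gamma_p+\ln(1/\delta)}{n}\right).\tag{4}$$

*This holds even if the weak learner is randomized and remembers all earlier queries.*

The algorithm does not use $\mathcal H$, $d$, $p$ or $\delta$. With $\varepsilon=1/n$, it therefore gives all of the following from $O(\gamma^{-2}\ln n)$ calls. The estimates of $d_\theta$ in items 2–4 are from Alon et al. (2023).

1. **All classes.** Taking $p=2$ gives (1). This improves (2) and (3), and answers the question of da Cunha, Larsen and Ritzert.
2. **Fixed VC-dimension $d\ge2$.** Here $d_\theta=O_d(\theta^{-2d/(d+1)})$, so the error is $O_d((\gamma^{-2d/(d+1)}+\ln(1/\delta))/n)$. The leading term is smaller than that of (1) by a power of $\gamma$.
3. **Optimality class by class.** If $d_\theta=\Theta(\theta^{-p})$ on $(0,1]$ for some $p\in(1,2]$, the error is $O((d_{2\gamma}+\ln(1/\delta))/n)$, matching the lower bound for that class. This includes halfspaces in $\mathbb R^\ell$ for fixed $\ell\ge2$, where $p=2\ell/(\ell+1)$.
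4. **Decision stumps in $\mathbb R^\ell$.** Here $d_\theta=O(\ell/\theta)$. Taking $p=1+1/\ln(e/\gamma)$ gives error $O((\ell/\gamma+\ln(1/\delta))\ln^C(e/\gamma)/n)$.

With $p=2$ and $\varepsilon$ rescaled, error $\varepsilon$ takes $O((d/\gamma^2+\ln(1/\delta))/\varepsilon)$ examples and $O(\gamma^{-2}\ln(1/\varepsilon))$ voters. Both counts are optimal in the worst case once $d$ exceeds a constant multiple of $\ln(1/\gamma)+\ln\ln(1/\varepsilon)$; see Proposition 3.3 for the second.

To state the algorithm, let $T$ be the number of rounds and put $g_k(i)=2\gamma-y_ih_k(x_i)$. The *deficit* of example $i$ and its running maximum are

$$U_k(i)=\frac1{\gamma T}\sum_{j=1}^kg_j(i),\qquad V_k(i)=\max_{0\le j\le k}U_j(i).$$

For $f=\frac1T\sum_kh_k$, we have $y_if(x_i)\le\gamma$ exactly when $U_T(i)\ge1$. Below, $a$ is a sufficiently large universal constant.

> **Algorithm 1: Tripwire Boosting**
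>
> **Input:** training sequence $S$, $\gamma$-weak learner $\mathcal W$, accuracy $\varepsilon$.
>
> 1. Set $L=a\ln(1/\varepsilon)$. Let $T$ be the least power of two with $T\ge L/\gamma^2$. Set $\alpha_r=\frac12\sqrt{2^r/T}$ for $r=1,\dots,\log_2T$.
> 2. Independently for each example $i$, choose one of three roles uniformly and set a threshold $b_i$:
>    - a *seed* has $b_i=0$;
>    - a *sentinel* has $b_i$ uniform in $[1/2,1]$;
>    - a *spare* has $b_i=\infty$.
> 3. For $k=1,\dots,T$:
>    - Activate each example with $U_{k-1}(i)\ge b_i$ that has not been activated before. Give it weights $w_{i,r}=\omega_i2^{-r}$, where $\omega_i=\varepsilon$ for seeds and $\omega_i=1$ for sentinels.
>    - Call $\mathcal W$ on the active examples only, with probabilities proportional to $\sum_r\alpha_rw_{i,r}$, to get $h_k$. If no example is active, set $h_k=0$.
>    - For each active $i$ and each $r$, multiply $w_{i,r}$ by $1+\alpha_rg_k(i)$.
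>    - *Retire* each active $i$ with $\sum_rw_{i,r}\ge L^2$. It is never active again.
> 4. **Return** $f=\frac1T\sum_{k=1}^Th_k$.

Thus $\operatorname{sign}f$ is the unweighted majority of the hypotheses that $\mathcal W$ returned.

### 1.1 Tripwire Schemes

The analysis limits what the weak learner can discover about the sample. This part of the argument does not use weak learning, so we state it separately.

**Contribution II: Generalization from Random Thresholds.** Let $L$, $T$ and the thresholds $b_i$ be as in Algorithm 1. Example $i$ *trips* at the first time $k_i\in\{0,\dots,T\}$ with $U_{k_i}(i)\ge b_i$. If there is no such time, set $k_i=\infty$.

A *tripwire scheme* chooses $h_1,\dots,h_T\in\mathcal K$ in order. Each $h_k$ may depend only on private randomness, the earlier hypotheses, and the tuples $(i,x_i,y_i,b_i)$ with $k_i<k$.

A seed *overshoots* if $V_T(i)\ge1/4$. A sentinel *overshoots* if there are $r\in\{1,\dots,\log_2T\}$ and $k\le T$ with

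$$0\le k-k_i\le T/2^r\qquad\text{and}\qquad U_k(i)\ge b_i+L^{-1/3}/r^2.$$

The scheme is *responsive* if, in every run, the number $Q$ of overshooting examples satisfies

$$Q\le\frac{\varepsilon n+\#\{\text{sentinels that trip}\}}{L^2}.\tag{5}$$

**Theorem 1.2.** *Let $\gamma,\varepsilon,\delta,p$ and $\mathcal D$ be as in Theorem 1.1. For every responsive tripwire scheme, $f=\frac1T\sum_kh_k$ satisfies (4) with probability at least $1-\delta$.*

### 1.2 Main Ideas in Algorithm 1

The logarithm in (3) arises because a weak learner that sees the whole sample can search for the regions that the sample missed. A majority of several votes prevents this. An average of those votes need not, since one vote with margin $-1$ at a point cancels $1/\gamma$ votes with margin $\gamma$.

In a tripwire scheme, the weak learner can find the sentinels in a region only by raising the deficit there. The sentinels it trips then keep the deficit from rising much further.

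To quantify this, let $N(u)$ count the examples whose deficit reaches level $u$ and whose threshold is at least $u$. The seeds bound $N(1/2)$ by roughly $\Gamma_pL^2$. The sentinels with thresholds in $[u,u+\Delta]$ act as a fresh sample from those $N(u)$ examples. They bound $N(u+\Delta)$ by roughly $\Delta^{-3}\sqrt{\Gamma_pN(u)}$. Iterating over levels, as in De Giorgi's method, removes the factor $L^2$.

The difficulty is that the set of examples reaching level $u$ grows over time and depends on thresholds already discovered. We therefore cannot fix this set and take a union bound. Instead, we follow each example along time intervals of increasing length and use a separate cover for each interval. There are $2^{r-1}$ intervals of length $T/2^r$, and each costs about $\Gamma_p2^{-pr}$. The total converges because $p>1$. One exponential moment bound handles all intervals together, so $\ln(1/\delta)$ is paid only once per level.

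Finally, a tripped sentinel must be protected on every time scale. This is why each example carries several learning rates.

### 1.3 Other Related Work

Høgsgaard, Larsen and Ritzert (2023) proved that the logarithm in (3) is necessary for AdaBoost. Their argument extends to boosters whose queries always have full support on the sample. Da Cunha, Larsen and Ritzert (2025) avoid that condition by subsampling, and analyze the result by randomized compression. Their idea of restricting the weak learner's view is our starting point. Other ways to attain (1) include bagging (Larsen, 2023) and, in expectation, a majority of three AdaBoost runs (Høgsgaard and Larsen, 2025). Neither outputs a voting classifier.

Several of our tools come from earlier work:

- Using a fresh sample inside a small error region is central to Simon (2015) and Hanneke (2016).
- Sup-norm covering bounds like Lemma 2.1 are known (Rudelson and Vershynin, 2006). We derive the form we need by the halving argument of Alon, Hanneke, Holzman and Moran (2021).
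- The weight update is the Prod rule of Cesa-Bianchi, Mansour and Stoltz (2007), with learning rates mixed as in Koolen and van Erven (2015).
- Late activation is an instance of sleeping experts (Freund, Schapire, Singer and Warmuth, 1997).
- Giving up on a few examples goes back to Freund (1995).

### 1.4 Preliminaries

We write $\Gamma=\Gamma_p$. The notation $A\lesssim B$ means $A\le(2/(p-1))^CB$ for a universal constant $C$. As usual, all events considered are assumed measurable.

Since $L\ge a\ln2$, we may assume that $L$ exceeds any given universal constant. We have $L\le\gamma^2T\le2L$ and $g_k(i)\in[-1,2]$. Hence a deficit grows by at most $2/(\gamma T)\le1/L$ per round.

An $\eta$-*cover* of a set of vectors contains, for each of them, a vector within distance $\eta$ in every coordinate.

If $X$ is a sum of independent indicators with mean $\mu$, then $\mathbb Ee^{-X}\le e^{-(1-1/e)\mu}$. Therefore

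$$\mathbb E\,e^{\mu/2-X}\le1,\qquad\text{and so}\qquad\Pr[\mu/2\le X+\ln(1/\beta)]\ge1-\beta.\tag{6}$$

## 2 Generalization via Tripwires

This section proves Theorem 1.2. Until Section 2.4, we fix the sample and the scheme's private randomness, so only the thresholds are random. Put

$$q=\frac{1+p}2,\qquad\kappa_0=\frac{p-1}{2p},\qquad M=\Gamma+\varepsilon n+\ln(1/\delta).$$

Then $\kappa_0\le1/4$, $p(1-\kappa_0)=q>1$ and $M\ge1$. For $u\in[1/2,1]$, let

$$N(u)=\#\{i:\ V_T(i)\ge u\text{ and }b_i\ge u\}.$$

This count is non-increasing in $u$. Our aim is to show that $N(1)\lesssim M$.

### 2.1 Covering the Deficits

Let $\psi(\theta)=\Gamma\max\{(\gamma/\theta)^p,(\gamma/\theta)^2\}$, so that $d_\theta\le\psi(\theta)$ for all $\theta>0$.

**Lemma 2.1.** *Let $\theta>0$ and $0<\kappa\le1/4$. The restriction of $\mathcal K$ to any $N$ points has a $\theta$-cover $\mathcal C$ with $\ln|\mathcal C|=O(\kappa^{-2}N^\kappa\psi(\theta)^{1-\kappa})$.*

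*Proof.* Say that $\mathcal F\subseteq\{-1,1,\star\}^N$ *shatters* a set $A$ of coordinates if every vector in $\{-1,1\}^A$ is the restriction of a member of $\mathcal F$. Suppose that $\mathcal F$ shatters no set of size greater than $v>0$. We first construct $\mathcal E\subseteq\{-1,1\}^N$ with

$$\ln|\mathcal E|=O(\kappa^{-2}N^\kappa v^{1-\kappa})\tag{7}$$

such that each member of $\mathcal F$ agrees with some member of $\mathcal E$ wherever it is not $\star$.

If $v\ge N$, take all sign vectors. Otherwise, let $\operatorname{sh}(\mathcal F)\le(eN/v)^v$ be the number of shattered sets. For a subclass $\mathcal G$, let $\mathcal G_{i,\pm}$ consist of its members with value $\pm1$ at coordinate $i$. A set shattered by either of these omits $i$ and is shattered by $\mathcal G$. If both shatter it, then $\mathcal G$ also shatters its union with $\{i\}$. Hence

$$\operatorname{sh}(\mathcal G_{i,+})+\operatorname{sh}(\mathcal G_{i,-})\le\operatorname{sh}(\mathcal G).$$

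Given $\varphi\in\mathcal F$, start with $\mathcal G=\mathcal F$ and scan the coordinates. At coordinate $i$, predict the sign $\sigma$ that maximizes $\operatorname{sh}(\mathcal G_{i,\sigma})$, breaking ties by $+1$. If $\varphi_i=-\sigma$, record $i$, output $-\sigma$, and replace $\mathcal G$ by $\mathcal G_{i,-\sigma}$. Otherwise output $\sigma$.

Each record at least halves $\operatorname{sh}(\mathcal G)$, which stays positive because $\varphi\in\mathcal G$. So there are at most $t=v\log_2(eN/v)$ records. The recorded set determines the output. The set $\mathcal E$ of possible outputs therefore has size at most

$$\sum_{j\le t}\binom Nj\le(N/v)^t(1+v/N)^N.$$

Thus $\ln|\mathcal E|\le3v\ln^2(eN/v)$, and (7) follows from $\ln x\le(2/\kappa)x^{\kappa/2}$.

Now consider the restrictions of $\mathcal K$ that lie in a cube $z+[-\rho,\rho]^N$. Map each such $f$ to the vector whose $i$th entry is $\operatorname{sign}(f(x_i)-z_i)$ if $|f(x_i)-z_i|\ge\rho/3$, and $\star$ otherwise. Suppose these vectors shatter $A$, with $f_\sigma$ realizing the pattern $\sigma$. Then $(f_\sigma-f_{-\sigma})/2\in\mathcal K$ realizes $\sigma$ with margin $\rho/3$, so $|A|\le\psi(\rho/3)$.

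Apply (7) with $v=\psi(\rho/3)$. The cubes of radius $2\rho/3$ centered at $z+\rho\sigma/3$, for $\sigma\in\mathcal E$, contain all these restrictions.

Start from the cube centered at $0$ of radius $\theta(3/2)^m$, where $m\ge0$ is an integer making this radius at least $1$. Refine every cube $m$ times. The radii refined are $\rho=\theta(3/2)^j$ for $1\le j\le m$, and $\psi(\rho/3)\le9(2/3)^j\psi(\theta)$. The bounds (7) therefore sum as a geometric series. ∎

**Lemma 2.2.** *Let $0<\eta\le1$, $0<\kappa\le\kappa_0$ and $r\in\{0,\dots,\log_2T\}$. Put $m=T/2^r$. Fix $h_1,\dots,h_s$, where $s+m\le T$, and a set $P$ of at most $N$ examples. As $h_{s+1},\dots,h_{s+m}$ range over $\mathcal K$, the vectors $(V_{s+m}(i))_{i\in P}$ have an $\eta$-cover $\mathcal C$ with*

$$\ln|\mathcal C|\lesssim\kappa^{-2}\eta^{-2}2^{-qr}N^\kappa\Gamma^{1-\kappa}.$$

*Proof.* For each $j=0,\dots,\log_2m$, divide the $m$ rounds into $2^j$ consecutive blocks of equal length. The sum of $h_k/(\gamma T)$ over one such block lies in $(\gamma2^{r+j})^{-1}\mathcal K$. Cover this set on $P$ to accuracy $\eta_j=\eta/((j+1)(j+2))$ using Lemma 2.1. Since

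$$\psi(\gamma2^{r+j}\eta_j)\le\Gamma\,2^{-p(r+j)}\eta_j^{-2},$$

the logarithm of the number of ways to choose one cover element for every block is at most a constant times

$$\sum_{j\ge0}2^j\kappa^{-2}N^\kappa\Gamma^{1-\kappa}2^{-q(r+j)}\eta_j^{-2}.$$

This is within the claimed bound, because $\sum_j(j+2)^42^{-(q-1)j}\lesssim1$.

Every prefix of the $m$ rounds is a disjoint union of blocks with distinct values of $j$, and $\sum_j\eta_j\le\eta$. So a correct choice of cover elements determines each $U_k(i)$, for $s<k\le s+m$ and $i\in P$, to within $\eta$. As $V_s(i)$ is fixed, it also determines $V_{s+m}(i)$ to within $\eta$. ∎

### 2.2 A First Bound from the Seeds

**Lemma 2.3.** *With probability at least $1-\delta/4$, we have $N(1/2)\lesssim L^2M$ and $Q\lesssim M$.*

*Proof.* Apply Lemma 2.2 to all $n$ examples, with $s=r=0$, $\eta=1/8$ and $\kappa=\kappa_0/L$. Since $n\le M/\varepsilon$ and $\varepsilon^{-\kappa}\le e$, the cover satisfies $\ln|\mathcal C|\lesssim L^2M$. It does not depend on the thresholds.

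For $c\in\mathcal C$, let $E_c=\{i:c_i\ge3/8\}$. By (6) and a union bound, with probability at least $1-\delta/4$ every $c$ satisfies

$$|E_c|/6\le\#\{\text{seeds in }E_c\}+\ln(4|\mathcal C|/\delta).$$

Choose $c$ within $1/8$ of $V_T$. Then $|E_c|\ge N(1/2)$, and every seed in $E_c$ overshoots. Hence $N(1/2)\le6Q+6\ln(4|\mathcal C|/\delta)$.

Every sentinel that trips is counted by $N(1/2)$, so (5) gives $Q\le(M+N(1/2))/L^2$. Since $L^2\ge12$, these two inequalities imply both claims. ∎

### 2.3 From One Level to the Next

The *history at time $k$* consists of $h_1,\dots,h_k$ and the pairs $(i,b_i)$ with $b_i\le V_k(i)$.

**Lemma 2.4.** *Given the history at time $k$, the remaining thresholds are independent. Each $b_i$ among them has its original law conditioned on $b_i>V_k(i)$.*

*Proof.* Replace each remaining $b_i$ by any value greater than $V_k(i)$. By induction on $j\le k$, the scheme receives the same information before round $j$ and chooses the same $h_j$. The history is therefore unchanged. Conversely, every threshold vector with this history arises by such a replacement. The vectors with a given history thus form a product set, and the claim follows from the independence of the thresholds. ∎

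The next lemma is the main step.

**Lemma 2.5.** *Let $u\ge1/2$, $\Delta\ge20L^{-1/3}$, $u+\Delta\le1$ and $\beta\in(0,1)$. With probability at least $1-\beta$,*

$$N(u+\Delta)\lesssim\Delta^{-3}N(u)^{\kappa_0}\Gamma^{1-\kappa_0}+\Delta^{-1}\bigl(Q+\ln(1/\beta)\bigr).$$

*Proof.* **Intervals.** Each $s\in\{1,\dots,T-1\}$ is an odd multiple of $T/2^r$ for a unique $r=r(s)\ge1$. Put $s^+=s+T/2^{r(s)}$. Then either $s^+=T$ or $r(s^+)<r(s)$. Exactly $2^{r-1}$ times $s$ have $r(s)=r$.

If the deficit of example $i$ ever reaches $u$, let $\tau_i\ge1$ be the first time it does. Its *chain* is the sequence $\tau_i,\tau_i^+,(\tau_i^+)^+,\dots,T$. For $1\le s<T$, define

$$P_s=\{i:\ s\text{ is in the chain of }i,\ \text{and }V_s(i)<\min\{b_i,u+\Delta\}\}.$$

The history at time $s$ determines $P_s$. Each $i\in P_s$ has $b_i>V_s(i)\ge u$, so $|P_s|\le N(u)$. A chain through $s$ skips all times strictly between $s$ and $s^+$. Hence

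$$P_s\cap P_k=\emptyset\qquad\text{whenever }s<k<s^+.\tag{8}$$

**Covers.** Put $\eta_r=\Delta/(20r^2)$. At time $s$, use Lemma 2.2 with $\kappa=\kappa_0$ to take an $\eta_{r(s)}$-cover of the possible values of $V_{s^+}$ on $P_s$. Replace each entry $c_i$ by $\min\{c_i,u+\Delta\}-2\eta_{r(s)}$, and call the resulting set $\mathcal C_s$.

The history at time $s$ determines $\mathcal C_s$, and all its entries are at most $1$. However the run continues, some $c\in\mathcal C_s$ satisfies

$$\min\{V_{s^+}(i),u+\Delta\}-3\eta_{r(s)}\le c_i\le V_{s^+}(i)-\eta_{r(s)}\qquad\text{for all }i\in P_s.\tag{9}$$

In every run, $H=\sum_s\ln|\mathcal C_s|$ satisfies

$$H\lesssim\Delta^{-2}N(u)^{\kappa_0}\Gamma^{1-\kappa_0}\sum_{r\ge1}r^42^{-(q-1)r}\lesssim\Delta^{-2}N(u)^{\kappa_0}\Gamma^{1-\kappa_0}.\tag{10}$$

**An exponential moment.** For the analysis only, draw independent uniform variables $\xi_s\in[0,1]$, and use $\xi_s$ to select a uniform element $c^s$ of $\mathcal C_s$. Fix all the $\xi_s$ for now, so that the history at time $s$ determines $c^s$. Let $G_s$ be the event that $c^s$ satisfies (9), and set

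$$X_s=\prod_{i\in P_s}\exp\left(\tfrac13\bigl(c^s_i-V_s(i)\bigr)_+-\mathbf 1[b_i\le c^s_i]\right),\qquad X_T=1.$$

The law of a threshold has density $2/3$ on $[1/2,1]$. By Lemma 2.4, given the history at time $s$, the events $b_i\le c_i^s$ for $i\in P_s$ are independent and have probabilities at least $\frac23(c_i^s-V_s(i))_+$. By (6), $X_s$ has conditional mean at most $1$.

Define $Z_0=1$ and

$$Z_k=\prod_{s\le k}X_s\prod_{s:\,s^+\le k}\mathbf 1[G_s].$$

Write $Z_k=Z_k'X_k$, so that $0\le Z_k'\le Z_{k-1}$. Condition on the history at time $k$. The factors of $Z'_k$ are of two kinds.

- If $s^+\le k$, then $X_s\mathbf 1[G_s]$ is determined. Indeed, the history decides $G_s$. On $G_s$ we have $c_i^s\le V_k(i)$, so the history also decides whether $b_i\le c^s_i$.
- If $s<k<s^+$, then $X_s$ depends only on the thresholds in $P_s$.

By (8) and Lemma 2.4, $X_k$ is conditionally independent of $Z_k'$. Hence $\mathbb EZ_k\le\mathbb EZ'_k\le\mathbb EZ_{k-1}$, and so $\mathbb EZ_T\le1$. This remains true after averaging over the $\xi_s$.

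**The value of $Z_T$ when every $G_s$ holds.** First suppose that $i\in P_s$ and $b_i\le c_i^s$. By (9),

$$1/2\le V_s(i)<b_i\le V_{s^+}(i)-\eta_{r(s)}.$$

So $i$ is a sentinel with $s<k_i\le s^+$, and $U_k(i)\ge b_i+\eta_{r(s)}$ for some $k\in[k_i,s^+]$. Since $\eta_r\ge L^{-1/3}/r^2$, it overshoots. Having tripped, it belongs to no later set $P_{s'}$. The indicators $\mathbf 1[b_i\le c_i^s]$ in $Z_T$ therefore sum to at most $Q$.

Next suppose that $i$ is counted by $N(u+\Delta)$. Then $i\in P_s$ for every $s$ in its chain with $V_s(i)<u+\Delta$. These times have distinct values of $r(s)$, and $V_{\tau_i}(i)\le u+1/L\le u+\Delta/4$. The lower bound in (9) telescopes to give

$$\sum_{s:\,i\in P_s}\bigl(c_i^s-V_s(i)\bigr)_+\ge u+\Delta-V_{\tau_i}(i)-3\sum_{r\ge1}\eta_r\ge\frac\Delta2.$$

Thus $Z_T\ge\exp(\Delta N(u+\Delta)/6-Q)$ whenever every $G_s$ holds.

**Conclusion.** Given all the thresholds, the run and the covers are fixed. The events $G_s$ then all hold with probability at least $\prod_s|\mathcal C_s|^{-1}=e^{-H}$ over the $\xi_s$. Therefore

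$$\mathbb E\exp\bigl(\Delta N(u+\Delta)/6-Q-H\bigr)\le\mathbb EZ_T\le1.$$

Markov's inequality and (10) complete the proof. ∎

### 2.4 Proof of Theorem 1.2

Let $J=\lceil\frac14\log_2L\rceil$ and $u_j=1/2+2^{-j-1}$, so that $u_0=1$. For $0\le j<J$, apply Lemma 2.5 with

$$u=u_{j+1},\qquad\Delta=2^{-j-2},\qquad\beta=2^{-j-3}\delta.$$

This is allowed because $\Delta\ge L^{-1/4}/4\ge20L^{-1/3}$. With probability at least $1-\delta/2$, all these conclusions hold together with that of Lemma 2.3.

Put $z_j=1+N(u_j)/M$. We have $\kappa_0\le1/2$, $Q\lesssim M$ and $L^2\le256^J$. Hence there is a number $K$ with $1\le K\lesssim1$ such that

$$z_J\le K\cdot256^J\qquad\text{and}\qquad z_j\le K\cdot8^j\sqrt{z_{j+1}}\quad(0\le j<J).$$

Downward induction gives $z_j\le K^2\,256^{j+1}$, since $K8^j\cdot K16^{j+2}\le K^2\,256^{j+1}$. In particular, $N(1)\le256K^2M$.

This bound holds with probability at least $1-\delta/2$ for every fixed sample, so it also does for $S\sim\mathcal D^n$. It remains to pass from the sample to $\mathcal D$.

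Let $\rho=\Pr_{\mathcal D}[yf(x)\le\gamma]$, and let $m$ be the number of spares. Condition on the thresholds, the private randomness and all examples other than the spares. This fixes $f$, while the spares remain independent draws from $\mathcal D$. Every spare with $y_if(x_i)\le\gamma$ is counted by $N(1)$. By (6), each of the inequalities

$$m\rho/2\le N(1)+\ln(4/\delta),\qquad n/6\le m+\ln(4/\delta)$$

fails with probability at most $\delta/4$. So with probability at least $1-\delta$ overall,

$$n\rho/6\le2N(1)+3\ln(4/\delta)\lesssim M.$$

This is (4). ∎

## 3 Efficient Boosting via Tripwires

We now show that Algorithm 1 is a responsive tripwire scheme, and then that its number of voters cannot be improved in general.

### 3.1 The Corresponding Tripwire Scheme

An example is activated at the start of round $k_i+1$. Its weights and its retirement depend only on the example, its threshold and the earlier hypotheses. So all queries up to round $k$ are determined by the information that a tripwire scheme may use. Regarding the weak learner's coins as private randomness, the same is true of $h_k$, even if the weak learner has memory. Since $0\in\mathcal K$, every $h_k$ lies in $\mathcal K$. Algorithm 1 is therefore a tripwire scheme.

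### 3.2 Responsiveness

**Lemma 3.1.** *At most $(\varepsilon n+\#\{\text{sentinels that trip}\})/L^2$ examples are retired.*

*Proof.* Freeze the weights of an example when it retires, and consider the sum of all active and frozen weights. The update in round $k$ changes this sum by

$$\sum_{i\text{ active}}\Bigl(\sum_r\alpha_rw_{i,r}\Bigr)\bigl(2\gamma-y_ih_k(x_i)\bigr).$$

This is at most $0$ by the weak-learning guarantee. Activating example $i$ adds at most $\omega_i$. So the sum never exceeds $\varepsilon n+\#\{\text{sentinels that trip}\}$. All weights are positive because $\alpha_rg_k(i)\ge-1/2$, and each retired example contributes at least $L^2$. ∎

**Lemma 3.2.** *An example that is never retired does not overshoot.*

*Proof.* Only examples that trip can overshoot. Let $i$ be one that is never retired. For every $r$ and every $k$ with $k_i\le k\le T$,

$$\omega_i2^{-r}\prod_{j=k_i+1}^k\bigl(1+\alpha_rg_j(i)\bigr)<L^2.$$

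We have $\ln(1+x)\ge x-x^2$ for $x\ge-1/2$, and $g_j(i)^2\le4$. Taking logarithms gives

$$\gamma T\bigl(U_k(i)-U_{k_i}(i)\bigr)\le\frac{\ln(2^rL^2/\omega_i)}{\alpha_r}+4\alpha_r(k-k_i).\tag{11}$$

Suppose $i$ is a seed, so $k_i=0$. The rates increase by factors of $\sqrt2$ from $\alpha_1\le\gamma/\sqrt{2L}$ to $1/2$. Hence some $r$ has $\gamma/64\le\alpha_r\le\gamma/32$, and then $2^r=4\alpha_r^2T\le L$. By (11), for large enough $a$,

$$V_T(i)\le\frac{64\ln(L^3/\varepsilon)}L+\frac18=\frac{192\ln L}{L}+\frac{64}a+\frac18<\frac14.$$

Suppose $i$ is a sentinel. Fix $r$, put $m=T/2^r\ge1$, and let $0\le k-k_i\le m$. Then $\alpha_r=1/(2\sqrt m)$. Also $\gamma T(U_{k_i}(i)-b_i)\le2$, since $U_{k_i-1}(i)<b_i$. By (11),

$$U_k(i)-b_i\le\frac{2+2\sqrt m\ln(2^rL^2)+2\sqrt m}{\gamma T}\le\frac{2^{1-r/2}(r+2+2\ln L)}{\sqrt L}.$$

The right-hand side is $O(\ln L/(r^2\sqrt L))$, uniformly in $r$. For large enough $a$, it is less than $L^{-1/3}/r^2$. ∎

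*Proof of Theorem 1.1.* Lemmas 3.1 and 3.2 give (5), so Theorem 1.2 gives (4). The number of calls is at most $T\le2a\gamma^{-2}\ln(1/\varepsilon)$. ∎

### 3.3 The Number of Voters

The following is a form of the lower bound of Freund (1995). We include a proof to show that a class of small VC-dimension suffices.

**Proposition 3.3.** *Let $0<\gamma\le1/8$, $0<\varepsilon\le1/64$ and $m=\lceil\gamma^{-2}\ln(1/\varepsilon)\rceil$. There are a class $\mathcal H$ of VC-dimension at most $\log_2(2m)$ and a distribution $\mathcal D$ admitting a $\gamma$-weak learner over $\mathcal H$ with the following property. If a function of $t$ members of $\mathcal H$ has error at most $\varepsilon$, then $t\ge\ln(1/(8\varepsilon))/(32\gamma^2)$.*

*Proof.* Let $\mathcal X=\{-1,1\}^m$, and let $\mathcal H$ consist of the coordinates and their negations. Under $\mathcal D_0$, let $y$ be uniform, and let the signs $yx_j$ have mean $4\gamma$, independently of each other and of $y$. By Hoeffding's inequality, $\frac1m\sum_jyx_j\ge2\gamma$ except with probability at most $e^{-2\gamma^2m}\le\varepsilon$. Let $\mathcal D$ be $\mathcal D_0$ conditioned on this event. By averaging, every distribution on its support has a coordinate with error at most $1/2-\gamma$.

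A classifier with error at most $\varepsilon$ under $\mathcal D$ has error at most $2\varepsilon$ under $\mathcal D_0$. Suppose it reads $t$ coordinates, and let $P_\pm$ be their law under $\mathcal D_0$ given $y=\pm1$. By the Cauchy–Schwarz inequality,

$$2\varepsilon\ge\tfrac12\sum\min\{P_+,P_-\}\ge\tfrac14\Bigl(\sum\sqrt{P_+P_-}\Bigr)^2=\tfrac14(1-16\gamma^2)^t\ge\tfrac14e^{-32\gamma^2t}.$$

Rearranging proves the claim. ∎

## 4 Conclusion

One unweighted majority vote can attain the worst-case optimal numbers of examples and voters simultaneously. The same algorithm is sample-optimal for every class whose $\theta$-VC dimension grows as $\theta^{-p}$ with $1<p\le2$.

We do not prove optimality for every class. For decision stumps, our bound loses a power of $\ln(1/\gamma)$. If $d_\theta$ grows more slowly or irregularly, $\Gamma_p$ can be much larger than $d_{c\gamma}$, and the majority of majorities of da Cunha, Larsen and Zou then has the better error bound. Can a voting classifier attain $O((d_{c\gamma}+\ln(1/\delta))/n)$ for all classes? Our constants are also large, and it would be useful to know whether a practical variant has the same guarantees.
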